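\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Folding Approach to Sequential Machine Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lessard, Zhang, and Zhu showed that a least-squares gradient flow learner can be taught a target model in minimum time without leaving a 2D subspace. Their proof classifies the solutions of the Pontryagin conditions into five regimes. We give a short proof that needs no classification. We show that the learner can follow a curve exactly when the curve satisfies one inequality, which involves only the norms of its points and the distances between them. Folding the space onto a half-plane preserves this inequality, so every teaching trajectory has a planar counterpart of the same duration. The inequality also passes to limits, which shows that the minimum time is attained.
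\end{abstract}

\section{INTRODUCTION}

In machine teaching, a teacher who knows a target model designs training data that lead a learner to it \citep{zhu}. When the learner processes one example at a time, the teacher faces a control problem: the model is the state, the examples are the inputs, and the cost is the time needed to move from an initial model $\bw_0$ to the target $\bw_\star$.

A basic case is gradient descent on the squared loss,
\begin{equation}\label{eq:gd}
\bw_{t+1}=\bw_t+\eta\,(y_t-\bw_t^\tp\bx_t)\,\bx_t ,
\end{equation}
where $\bw_t\in\R^n$ and the examples come from $\U=\{(\bx,y):\norm{\bx}\le R_x,\ |y|\le R_y\}$ with $R_x,R_y>0$. \citet{liu} teach this learner greedily. \citet{lzz} showed that greedy teaching can be far from optimal, and they studied the time-optimal problem in the gradient flow limit $\eta\to0$. Their main theorem says that, whatever the dimension $n$, some globally optimal trajectory lies in a 2D subspace.

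Their proof is the only one we know of. It starts from the Pontryagin Maximum Principle (PMP), divides the pairs of state and co-state into five regimes, analyzes a quadratic program in each, and tracks the transitions between regimes. In one regime the PMP does not determine the input, and optimal trajectories need not be planar. There the authors bound the reachable angle by an integral and construct a two-phase planar trajectory. The existence of an optimal trajectory is taken as given.

\subsection{Main Contributions}

We prove the 2D theorem without solving the optimality conditions. There are two steps.
\begin{enumerate}
\item We eliminate the input. The curves that the learner can follow are described by a single inequality in norms and distances (Proposition~\ref{prop:ineq}).
\item We fold $\R^n$ onto a half-plane containing $\bw_0$ and $\bw_\star$. The fold preserves norms and does not increase distances, so it turns any trajectory into a planar one of the same duration (Proposition~\ref{prop:fold}).
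\end{enumerate}
Both steps are in Section~\ref{sec:fold}. They lead to the full theorem, including the existence of an optimum (Theorem~\ref{thm:2D}). The PMP is used only at the end, to attach a co-state to a trajectory already known to be planar and optimal. Section~\ref{sec:control} first fixes the setting.

\section{TIME-OPTIMAL CONTROL}\label{sec:control}

Consider a system $\dot\bw=f(\bw,\bu)$ with inputs in a compact set $\U$. A \emph{trajectory} of duration $t_f$ consists of a Lebesgue measurable input $\bu:[0,t_f]\to\U$ and an absolutely continuous solution $\bw$ with $\bw(0)=\bw_0$ and $\bw(t_f)=\bw_\star$. It is \emph{globally optimal} if no trajectory has smaller duration. Inputs may jump, as the one constructed by \citet{lzz} does, so differential equations are understood to hold almost everywhere (a.e.).

The one result we quote from control theory is the classical maximum principle \citep[Chapters I and II]{pontryagin}.

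\begin{thm}[PMP]\label{thm:PMP}
Let $f$ and $\partial f/\partial\bw$ be continuous on $\R^d\times\U$, and let $(\bw,\bu)$ be a globally optimal trajectory with $t_f>0$. Then there are a constant $c\ge0$ and an absolutely continuous, nowhere zero co-state $\bp:[0,t_f]\to\R^d$ such that, a.e.,
\[
\dot\bp=-\frac{\partial f}{\partial\bw}(\bw,\bu)^\tp\bp,
\qquad
\bp^\tp f(\bw,\bu)=\min_{\hat\bu\in\U}\bp^\tp f(\bw,\hat\bu)=-c .
\]
\end{thm}

\section{TEACHING LEAST SQUARES: INSIGHT FROM FOLDING}\label{sec:fold}

The gradient flow limit of \eqref{eq:gd} is
\begin{equation}\label{eq:flow}
\dot\bw=(y-\bw^\tp\bx)\,\bx,\qquad (\bx,y)\in\U .
\end{equation}
On a compact time interval a solution is bounded, so its derivative is bounded and it is Lipschitz. \citet{lzz} state their theorem for trajectories of \eqref{eq:flow} that carry a co-state $\bp$ with
\begin{subequations}\label{eq:pmp}
\begin{align}
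\dot\bp&=(\bp^\tp\bx)\,\bx, \label{eq:pmp-a}\\
(\bx,y)&\in\argmin_{(\hat\bx,\hat y)\in\U}\ (\hat y-\bw^\tp\hat\bx)(\bp^\tp\hat\bx)
 &&\text{for all }t\in[0,t_f], \label{eq:pmp-b}\\
-1&=(y-\bw^\tp\bx)(\bp^\tp\bx)
 &&\text{for all }t\in[0,t_f]. \label{eq:pmp-c}
\end{align}
\end{subequations}
Equations \eqref{eq:flow} and \eqref{eq:pmp} keep their form in the rescaled variables
\[
\frac{\bx}{R_x},\qquad \frac{2y}{R_y},\qquad \frac{2R_x}{R_y}\,\bw,\qquad \frac{R_xR_y}{2}\,\bp,\qquad R_x^2\,t .
\]
We may therefore assume that $R_x=1$ and $R_y=2$.

\paragraph{Eliminating the input.}
To move quickly, the learner needs a large residual $y-\bw^\tp\bx$. Since the label is bounded, a large residual limits the growth of $\norm{\bw}$. This trade-off turns out to be the only constraint on the learner. To state it, define the convex nondecreasing function
\[
\varphi(r)=\max\{r-1,\,0\}^2 .
\]

\begin{prop}\label{prop:ineq}
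For a Lipschitz curve $\bw:[0,t_f]\to\R^n$, the following are equivalent.
\begin{enumerate}
\item[a)] The curve solves \eqref{eq:flow} for some input.
\item[b)] Almost everywhere, $\bw^\tp\dot\bw+\varphi(\norm{\dot\bw})\le1$.
\item[c)] For all $0\le t<t'\le t_f$,
\begin{equation}\label{eq:key}
\frac{\norm{\bw(t')}^2-\norm{\bw(t)}^2}{2(t'-t)}
+\varphi\!\left(\frac{\norm{\bw(t')-\bw(t)}}{t'-t}\right)\le1 .
\end{equation}
\end{enumerate}
If these hold and the curve lies in a subspace, then $\bx$ can be chosen in that subspace.
\end{prop}

\begin{proof}
Assume (a) and let $s=y-\bw^\tp\bx$. Then $\norm{\dot\bw}\le|s|$, and (b) follows from
\[
\bw^\tp\dot\bw=s(y-s)\le2|s|-s^2=1-(|s|-1)^2\le1-\varphi(|s|)\le1-\varphi(\norm{\dot\bw}).
\]

Conversely, assume (b) and let $s=1+\sqrt{1-\bw^\tp\dot\bw}$. Then $s(2-s)=\bw^\tp\dot\bw$, and (b) gives $s\ge\max\{1,\norm{\dot\bw}\}$. Take $y=2$ and $\bx=\dot\bw/s$, with $\bx=0$ on the exceptional null set. This input is measurable and takes values in $\U$, and $\bx$ lies in every subspace that contains the curve. Its residual is $y-\bw^\tp\bx=2-(2-s)=s$ a.e., so \eqref{eq:flow} holds.

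Finally, averaging (b) over $[t,t']$ gives (c), by Jensen's inequality for the convex function $\bv\mapsto\varphi(\norm{\bv})$. Letting $t'\downarrow t$ in (c) gives (b).
\end{proof}

Two ingredients of this proof have precursors in \citet{lzz}. They make the label maximal by solving a quadratic equation, and they track the growth of $\norm{\bw}^2$ in their fourth regime.

\paragraph{Folding a trajectory.}
Inequality \eqref{eq:key} survives any map that preserves norms and does not increase distances. One such map rotates each point about a fixed axis into a fixed half-plane.

\begin{prop}\label{prop:fold}
Let $P$ be a 2D subspace containing $\bw_0$ and $\bw_\star$. For every trajectory of \eqref{eq:flow}, there is a trajectory of the same duration with $\bw(t),\bx(t)\in P$ for all $t$.
\end{prop}

\begin{proof}
Choose orthonormal coordinates so that $P$ is spanned by the first two axes, $\bw_0$ lies on the first axis, and the second coordinate of $\bw_\star$ is nonnegative. For $\alpha\in\R$ and $\bz\in\R^{n-1}$, let
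\[
\Phi(\alpha,\bz)=(\alpha,\norm{\bz},0,\dots,0)\in P .
\]
This map fixes $\bw_0$ and $\bw_\star$ and preserves norms. It does not increase distances, because $\bigl|\norm{\bz}-\norm{\bz'}\bigr|\le\norm{\bz-\bz'}$. So if $\bw$ is Lipschitz and satisfies \eqref{eq:key}, the same is true of $\Phi\circ\bw$. Proposition~\ref{prop:ineq} supplies an input for $\Phi\circ\bw$ with $\bx$ in $P$.
\end{proof}

The map $\Phi$ is the familiar quotient by the orthogonal maps that fix an axis. Passing to such a quotient is an established method in time-optimal control; see \citet{albertini} and the references there. What Proposition~\ref{prop:ineq} adds is that the quotient curve, placed back in $\R^n$ as a planar curve, is itself a trajectory.

\paragraph{The 2D theorem.}
Folding an optimal trajectory gives the theorem of \citet{lzz}.

\begin{thm}\label{thm:2D}
Let $\bw_0,\bw_\star\in\R^n$, and let $P$ be any 2D subspace containing them. There exist a globally optimal trajectory of \eqref{eq:flow} and a co-state satisfying \eqref{eq:pmp} such that $\bw(t)$, $\bx(t)$, and $\bp(t)$ lie in $P$ for all $t$.
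\end{thm}

It remains to check that an optimal trajectory exists and that its fold has a co-state in $P$. Both checks are in the appendix. The trajectory obtained is fastest among all trajectories in $\R^n$, and in particular among those satisfying \eqref{eq:pmp}. The endpoints may be aligned or zero, and the trajectory may pass through the origin. When $n=1$, the same proof applies with $P=\R$ and no fold.

\section{CONCLUDING REMARKS}

Teaching the least-squares gradient flow is a planar problem because the learner can always move more slowly while its norm changes at the same rate. Folding uses this freedom and nothing about optimality. It does not describe the shape of the optimal trajectories within the plane, for which the regimes of \citet{lzz} remain informative.

Rotational symmetry alone would not be enough. The discrete learner \eqref{eq:gd} has the same symmetry, yet the appendix gives a task in $\R^3$ for which no shortest teaching sequence is planar. Theorem~\ref{thm:2D} is thus specific to the flow. For a fixed stepsize, a search restricted to $\operatorname{span}\{\bw_0,\bw_\star\}$ gives in general only an upper bound on the number of steps needed.

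\section{Appendix}

\paragraph{Proof of Theorem~\ref{thm:2D}.}
\emph{Existence.} We use the standard compactness argument, as in \citet{filippov}. The segment from $\bw_0$ to $\bw_\star$, traversed slowly enough, satisfies Proposition~\ref{prop:ineq}(b). Hence the infimum $t_f$ of the durations of all trajectories is finite. Take trajectories $\bw^k$ with durations $t_k\to t_f$ and $t_k\le t_f+1$. By \eqref{eq:key} and \eqref{eq:flow},
\[
\norm{\bw^k}^2\le\norm{\bw_0}^2+2(t_f+1),
\qquad
\norm{\dot\bw^k}\le2+\norm{\bw^k},
\]
so these curves are uniformly bounded and share a Lipschitz constant $L$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,t_f]$ to a Lipschitz curve, which also satisfies \eqref{eq:key}. The limit starts at $\bw_0$, and it ends at $\bw_\star$ because $\norm{\bw^k(t_f)-\bw_\star}\le L(t_k-t_f)$. By Proposition~\ref{prop:ineq}, it is a trajectory of duration $t_f$. Proposition~\ref{prop:fold} now gives a globally optimal trajectory $(\bw,\bx,y)$ with $\bw$ and $\bx$ in $P$.

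\emph{Co-state.} This trajectory is also optimal for \eqref{eq:flow} restricted to states in $P$ and inputs in $\U_P=\U\cap(P\times\R)$. Theorem~\ref{thm:PMP}, applied in $P$, gives a nowhere zero $\bp:[0,t_f]\to P$ satisfying \eqref{eq:pmp-a} and a constant $c$ such that, a.e.,
\begin{equation}\label{eq:planar}
(y-\bw^\tp\bx)(\bp^\tp\bx)
=\min_{(\hat\bx,\hat y)\in\U_P}(\hat y-\bw^\tp\hat\bx)(\bp^\tp\hat\bx)=-c .
\end{equation}
(If $t_f=0$, take any nonzero $\bp\in P$ and let the second equality define $c$.) The minimum is continuous in $t$, so the second equality holds for all $t$. The first does too, once we reset the input to a minimizer on a null set, which changes neither $\bw$ nor $\bp$.

Since $\bw,\bp\in P$, the objective in \eqref{eq:planar} depends on $\hat\bx$ only through its orthogonal projection onto $P$. The minimum over $\U_P$ is therefore the minimum over $\U$, which proves \eqref{eq:pmp-b}. Taking $\hat y=2$ and $\hat\bx=-\varepsilon\bp$ with small $\varepsilon>0$ makes the objective negative, so $c>0$. Replacing $\bp$ by $\bp/c$ preserves \eqref{eq:pmp-a} and \eqref{eq:pmp-b} and gives \eqref{eq:pmp-c}. \qed

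\paragraph{A discrete task with no planar optimum.}
This example is not needed for Theorem~\ref{thm:2D}. In \eqref{eq:gd}, take $\eta=R_x=R_y=1$, $\bw_0=(1,0,0)$, and $\bw_\star=(1,1,1)$. The examples $(0,1,0)$ and $(0,0,1)$, each with label $1$, reach $\bw_\star$ in two steps. For any step, writing $a=\bw_t^\tp\bx_t$,
\[
\norm{\bw_{t+1}}^2-\norm{\bw_t}^2=2(y_t-a)a+(y_t-a)^2\norm{\bx_t}^2\le y_t^2-a^2\le1 .
\]
Equality throughout forces $a=0$ and $|y_t|=\norm{\bx_t}=1$, so that the step is a unit vector orthogonal to $\bw_t$. The squared norm must grow by $2$. Hence two steps are optimal, and every two-step solution has equality at both steps. The first step gives $\bw_1=(1,\beta,\gamma)$ with $\beta^2+\gamma^2=1$. The second gives $\bw_1^\tp(\bw_\star-\bw_1)=0$, that is, $\beta+\gamma=1$. Thus $\bw_1$ is $(1,1,0)$ or $(1,0,1)$, and in both cases $\bw_0,\bw_1,\bw_\star$ span $\R^3$.

\end{document}
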